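# Margins Alone Control Generalization in Scrambling Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, the unnormalized margin of a quantum neural network (QNN) predicts generalization better than its parameter count. Existing bounds do not explain this, since they pair the margin with the parameter count or with a norm that can be exponentially large. We prove a margin bound that needs neither, for QNNs whose trainable layers are separated by fixed random unitaries. For almost every polynomial-size network with one trainable gate per layer, the capacity at margin $\gamma$ is $O(\gamma^{-2}\log(e/\gamma))$, whatever the depth, the number of qubits and the data distribution. More generally, $T$ gates on $n$ qubits have capacity $\min\{1+T/2^n,\,2^n\}$ at a small constant margin, up to factors polynomial in $n$. The parameter count is therefore exponentially loose. We also determine, up to such factors, the largest mean margin these networks can reach on a given embedding. It interpolates between the Hilbert–Schmidt and trace distances of the class ensembles.

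## 1 Introduction

How many examples does a quantum model need in order to generalize? The standard answer is that a QNN with $T$ trainable gates needs about $T\log T$ (Caro et al., 2022). Other answers involve the Hilbert space dimension (Cheng et al., 2016), the information in the embedded data (Banchi et al., 2021), the rank or Frobenius norm of the observable (Gyurik et al., 2023), or norms of the learned channels (Rodriguez-Grasa et al., 2026). The parameter count cannot be the whole answer, because the same QNN can both generalize from true labels and fit random ones (Gil-Fuster et al., 2024).

Hur and Park (2024) proposed the margin as the missing quantity. Their bound scales as $b/\gamma$, where $\gamma$ is the margin and $b$ is the radius of the accessible unitaries in the $(2,1)$-norm. This radius is of order $2^n$ as soon as one gate can rotate by a constant angle. Their experiments, however, succeed with the raw margin. In a larger study, Ryu et al. (2026) found that combining the margin with the parameter count gave no significant improvement. This raises the question of whether the margin can control generalization by itself.

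For specially designed circuits it cannot (Section 3). In this work, we show that it does for almost all circuits in a standard random model, where trainable gates alternate with fixed scrambling unitaries. Models of this kind underlie analyses of barren plateaus and overparameterized training (McClean et al., 2018; You et al., 2022; Liu et al., 2023). Earlier links between randomness and generalization concern fixed or random inputs (Zhang et al., 2024; Qi et al., 2026). A distribution-free bound must cover all parameter values and all inputs, including inputs tailored to the circuit, on which the outputs do not concentrate.

Our contributions are as follows.

- We prove a multiclass margin bound with no norm factor, valid for all data distributions at once. Outside a logarithm, $T$ enters only through $T/2^n$. To our knowledge, this is the first distribution-free bound that improves exponentially on the parameter count for generic deep QNNs with unrestricted parameters. It also holds when the scramblers are polynomial-size random circuits.
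- We prove lower bounds showing that the leading term is optimal up to one logarithm, and that the ratio $T/2^n$ cannot be removed.
- We complement the trace distance bound of Hur and Park (2024) with a two-sided estimate of the attainable mean margin.

## 2 Margin Bound for Scrambling Quantum Neural Networks

### 2.1 Multiclass Classification with Scrambling Networks

Let $N=2^n$ and $\tau=\operatorname{Tr}/N$. We write $\|\cdot\|_\sigma$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The letters $c,C$ denote positive universal constants that may change between lines.

A *scrambling QNN* with $L$ layers is
$$U(\theta)=W_LG_L(\theta)W_{L-1}\cdots W_1G_1(\theta)W_0 .$$
The $W_\ell$ are independent Haar unitaries, drawn once and then fixed. Each layer $G_\ell$ consists of one or more trainable gates on disjoint sets of one or two qubits. There are $T$ gates in total, and $w\le n$ is the largest number in a layer. The parameter is $\theta=(g_1,\dots,g_T)$, where each gate $g_j$ ranges over its full unitary group. Our upper bounds thus also cover Pauli rotations and shared parameters.

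Fix a POVM $\{E_y\}_{y=1}^k$ with $2\le k\le N$. The class $\mathcal H$ consists of the maps $h_\theta(\rho)_y=\operatorname{Tr}(E_yU(\theta)\rho U(\theta)^\dagger)$, where $\rho$ may be mixed. The margin of an example is $\mathcal M(h(\rho),y)=h(\rho)_y-\max_{j\ne y}h(\rho)_j$. The misclassification probability under a distribution $\mathcal D$ is $R(h)$, and $\hat R_\gamma(h)$ is the fraction of training examples with margin at most $\gamma$.

### 2.2 Margin Generalization Bound

We measure capacity by the fat-shattering dimension. Pairs $(\rho_i,y_i)_{i=1}^m$ are *$\gamma$-shattered* if there are thresholds $t_i$ such that, for every $s\in\{\pm1\}^m$, some $\theta$ satisfies
$$s_i\big(h_\theta(\rho_i)_{y_i}-t_i\big)\ge\gamma\qquad\text{for all }i .$$
The largest such $m$ is $\mathrm{fat}_\gamma(\mathcal H)$.

Our estimate has two steps. First, distant parameters give observables that behave like freely independent operators. A signed sum of $K$ of them has norm $O(\sqrt K)$, so no state correlates strongly with many of them. This forces many of the shattering parameters into one small cell.

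Second, inside a cell, the spectral norm of a linear combination of circuits is controlled by a Euclidean norm of its coefficients. This is a finite-dimensional relative of the inequalities of Haagerup (1979) and Kemp and Speicher (2007). It limits the capacity of a cell to that of a linear classifier.

Both statements hold for all parameters after a perturbation whose Frobenius norm is governed by $T/N$. They lead to the following theorem.

**Theorem 2.1.** *For $\gamma\in(0,1]$, let $\Lambda=\ln(e/\gamma)$ and*
$$d_\gamma=\frac{w\Lambda}{\gamma^2}+(w-1)^2\Lambda\ln T+\Big(\frac{w\Lambda}{\gamma^2}\Big)^2\frac{nT}{N}.$$
*With probability at least $1-N^{-T}$ over $W_0,\dots,W_L$, the following hold for every $\gamma$ with $nT\le c\max\{N,\gamma^4N^2\}$.*

*(a) $\mathrm{fat}_\gamma(\mathcal H)\le Cd_\gamma$.*

*(b) Let $\mathcal D$ be any distribution, possibly depending on the $W_\ell$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ i.i.d. examples, every $h\in\mathcal H$ satisfies*
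$$R(h)\le\hat R_\gamma(h)+C\sqrt{\frac{d_\gamma\ln^2(mk/\gamma)+\ln(1/\delta)}{m}} .$$

At constant margin, the theorem applies up to $T\approx4^n/n$, nearly the dimension of the unitary group. For polynomial-size networks, the last term of $d_\gamma$ is negligible.

**Corollary 2.1.1.** *Let $T$ and $1/\gamma$ be bounded by a polynomial in $n$, and let $n$ be large. With the same probabilities as in Theorem 2.1,*
$$R(h)\le\hat R_\gamma(h)+\tilde O\left(\frac1\gamma\sqrt{\frac wm}+\frac{w}{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}m}\right),$$
*where $\tilde O$ hides logarithms of $m,k,T$ and $1/\gamma$. For $w=1$, the bound depends on neither $T$ nor $n$. These conclusions also hold when the $W_\ell$ are independent local random circuits of sufficiently large polynomial size.*

## 3 Parameters vs Margins

In this section and the next, $n$ exceeds a universal constant and the readout is $E_{\pm1}=(I\pm Z_1)/2$.

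Some assumption on the fixed unitaries is necessary. Clifford choices of $W_\ell$ turn $T=2^t\le N/2$ single-qubit rotations into rotations generated by $Y_1Z_S$, where $S$ runs over the subsets of $t$ other qubits. That circuit rotates the readout qubit by an arbitrary angle for each of $T$ basis states, so it fits all their labelings with margin one.

For scrambling networks, Theorem 2.1 is close to optimal.

**Theorem 3.1.** *Suppose that every layer has $w$ gates, so that $T=wL$.*

*(a) With probability at least $1-e^{-c\sqrt N}$, for every $\gamma\le1/16$,*
$$\mathrm{fat}_\gamma(\mathcal H)\ge c\min\{T,\;w/\gamma^2,\;\sqrt N\}.$$
*The shattered states are pure and all thresholds equal $1/2$.*

*(b) There is a universal $\gamma_0>0$ such that, if $L\ge N$, then $\mathbb E\,\mathrm{fat}_{\gamma_0}(\mathcal H)\ge c\min\{L/N,\,N\}$.*

Part (a) limits every learning algorithm. Take the uniform distribution on the shattered states, with a random labeling. A learner with at most half as many examples as states has expected error at least $1/4$, although the QNN classifies the distribution with margin at least $2\gamma$.

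For $w=1$, $T\le\sqrt N/n$ and $T^{-1/2}\le\gamma\le1/16$, the two theorems give
$$\frac{c}{\gamma^2}\le\mathrm{fat}_\gamma(\mathcal H)\le\frac{C\ln(1/\gamma)}{\gamma^2}.$$
The network can memorize order $T$ arbitrary labels, but only with margin about $T^{-1/2}$. Additional parameters add essentially no capacity at larger margins.

Every class of measurements has $\mathrm{fat}_\gamma=O(N/\gamma^2)$ (Cheng et al., 2016; see also Appendix A.1). Hence, for all $T$, the expected capacity at a small constant margin is $\min\{1+T/N,\,N\}$ up to factors polynomial in $n$.

## 4 Margins and Quantum Embedding

Consider a balanced binary training set whose embedding is chosen independently of the $W_\ell$. Let $\rho^\pm$ be the class averages and $\Omega=\frac12(\rho^+-\rho^-)$. The mean margin is
$$\mu_{\rm mean}(\theta)=\operatorname{Tr}\big(U(\theta)^\dagger Z_1U(\theta)\,\Omega\big).$$
Hur and Park (2024) observed that it is at most the trace distance $\|\Omega\|_1$. To describe how much of this a finite network attains, define
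$$D_\alpha(\Omega)=\min\big\{\|A\|_1+\sqrt\alpha\,\|B\|_2:\ A+B=\Omega,\ A,B\text{ Hermitian}\big\}.$$
This equals $\sqrt\alpha\,\|\Omega\|_2$ for $\alpha\le1$, and $\|\Omega\|_1$ for $\alpha\ge\operatorname{rank}\Omega$.

**Theorem 4.1.** *For every such training set,*
$$\frac{c}{\sqrt n}\,D_{L/N}(\Omega)\le\mathbb E\max_\theta\mu_{\rm mean}(\theta)\le C\sqrt n\,D_{T/N}(\Omega).$$

Since $L\le T\le nL$, the two sides agree up to a factor polynomial in $n$. For $T\le N$, the relevant measure of an embedding is the Hilbert–Schmidt distance, which is the objective used by Lloyd et al. (2020). Once $L\ge N\operatorname{rank}\Omega$, it is the trace distance.

## 5 Discussion

In scrambling QNNs, the margin controls generalization without normalization, and the parameter count is effectively divided by the Hilbert space dimension. The same ratio determines how large a margin the network can reach.

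This shows where Theorem 2.1 is informative. For balanced data unrelated to the circuit, constant margins require $T\gtrsim N/n$. In that range the theorem improves on the parameter count by a factor $N/\mathrm{poly}(n)$. For polynomial-size networks, large margins require data adapted to the circuit, and the theorem shows that no such adaptation makes the capacity grow more than logarithmically with depth.

Several questions remain. We do not know whether the term $(w-1)^2\Lambda\ln T$ is needed, or whether the factor $\gamma^{-4}$ in the last term of $d_\gamma$ can be lowered to $\gamma^{-2}$. Our model also excludes data re-uploading and the shallow, structured circuits used in the experiments cited above. It would be useful to know how little scrambling between trainable gates suffices.

## A Appendix

### A.1 Derivation of the Margin Bound

We use four known results.

**Lemma A.1** (Concentration; from the log-Sobolev inequality of Meckes and Meckes, 2013). *Let $Q=(Q_i)$ be a finite tuple of independent Haar unitaries of size $N$, with the metric $(\sum_i\|Q_i-Q_i'\|_2^2)^{1/2}$. Every real Lipschitz function $F$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{C\lambda^2\mathrm{Lip}(F)^2/N}$ for all real $\lambda$.*

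Thus, for $u\ge1$, we have $|F-\mathbb EF|\le C\,\mathrm{Lip}(F)\sqrt{u/N}$ with probability at least $1-e^{-u}$. Apply this to the distance from a closed set $\mathcal G$ of probability at least $1/2$. It gives
$$\Pr\big[Q\text{ is within }C\sqrt{u/N}\text{ of }\mathcal G\big]\ge1-e^{-u}.\tag{1}$$

**Lemma A.2** (Comparison; Talagrand, 1987). *Let $X_t$ and $Y_t$ be centered separable processes, with $Y$ Gaussian. If $\mathbb Ee^{\lambda(X_t-X_s)}\le e^{C\lambda^2\mathbb E(Y_t-Y_s)^2}$ for all $\lambda,s,t$, then $\mathbb E\sup X_t\le C'\,\mathbb E\sup Y_t$.*

**Lemma A.3** (Bandeira et al., 2023, Eq. (1.11)). *A centered Hermitian $N\times N$ matrix $X$ with jointly Gaussian entries satisfies*
$$\mathbb E\|X\|_\sigma\le C\|\mathbb EX^2\|_\sigma^{1/2}+C(\ln N)^{3/2}\sup_{\|B\|_2\le1}\big(\mathbb E|\operatorname{Tr}XB|^2\big)^{1/2}.$$

**Lemma A.4** (Alon et al., 1997; Anthony and Bartlett, 1999, Chapters 10 and 12; Mendelson and Vershynin, 2003). *Let $\mathcal N_\infty(\mathcal F,t,m)$ be the largest sup-norm $t$-covering number of a real function class $\mathcal F$ on $m$ points, with $0<t\le1$.*

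*(a) With probability at least $1-\delta$ over $m$ samples, for all $f\in\mathcal F$, the probability of $f\le0$ exceeds the empirical frequency of $f\le\gamma$ by at most $\sqrt{8\ln(2\mathcal N_\infty(\mathcal F,\gamma/2,2m)/\delta)/m}$.*

*(b) If $\mathcal F$ is $[0,1]$-valued, then $\ln\mathcal N_\infty(\mathcal F,t,m)\le C(1+\mathrm{fat}_{t/4}(\mathcal F))\ln^2(2m/t)$.*

*(c) If $\mathcal F$ is $[0,1]$-valued, the logarithm of its $t$-covering number in $L_2$ of any probability measure is at most $C\,\mathrm{fat}_{ct}(\mathcal F)\ln(2/t)$.*

#### Coordinates around a center

Fix a parameter $\vartheta$, called the center. Put $\Delta_\ell(\theta)=G_\ell(\vartheta)^\dagger G_\ell(\theta)$, $Q_1=W_0$ and $Q_{\ell+1}=W_\ell G_\ell(\vartheta)Q_\ell$. Then $Q_1,\dots,Q_{L+1}$ are independent Haar unitaries, and
$$U(\theta)=Q_{L+1}V(\theta),\qquad V(\theta)=(Q_L^\dagger\Delta_LQ_L)\cdots(Q_1^\dagger\Delta_1Q_1).\tag{2}$$
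For $\theta=(g_j)$ and $\theta'=(g_j')$, define
$$\varepsilon_j^2=1-|\tau(g_j^\dagger g_j')|^2,\qquad \mathrm{dist}(\theta,\theta')^2=\sum_j\varepsilon_j^2,\qquad\kappa(\theta,\theta')=\prod_j\tau(g_j^\dagger g_j').$$
We have $\varepsilon_j\le\|g_j-g_j'\|_\sigma$ and $|\kappa|\le e^{-\mathrm{dist}^2/2}$. The kernel $\kappa$ is positive semidefinite, being a product of Gram kernels. Finally, let $J_y=E_y-\tau(E_y)I$, which is traceless and has spectral norm at most one.

**Lemma A.5** (Overlaps). *For fixed $\theta,\theta'$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$|\tau(U(\theta)^\dagger U(\theta'))-\kappa(\theta,\theta')|\le C\sqrt u/N .$$

*Proof.* Take $\theta$ as the center, so that the trace equals $\tau(V(\theta'))$. Let $V_\ell$ be the product of the $\ell$ rightmost factors of $V(\theta')$, and let $\tau_\ell=\tau(\Delta_\ell)$. Then
$$\tau(V_\ell)=\tau_\ell\,\tau(V_{\ell-1})+\zeta_\ell,\qquad\zeta_\ell=\tau\big(Q_\ell^\dagger(\Delta_\ell-\tau_\ell I)Q_\ell V_{\ell-1}\big).$$
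Given $Q_1,\dots,Q_{\ell-1}$, the variable $\zeta_\ell$ has mean zero. Its Lipschitz constant in $Q_\ell$ is at most $2\|\Delta_\ell-\tau_\ell I\|_2/N=2\sqrt{(1-|\tau_\ell|^2)/N}$.

The deviation to be bounded is $\sum_\ell\zeta_\ell\prod_{l>\ell}\tau_l$, and $\sum_\ell(1-|\tau_\ell|^2)\prod_{l>\ell}|\tau_l|^2\le1$ by telescoping. Applying Lemma A.1 successively bounds the moment generating functions of its real and imaginary parts by $e^{C\lambda^2/N^2}$. ∎

**Lemma A.6** (Random readout). *Let $V_1,\dots,V_K$ be fixed unitaries with $K^2\le N$, and let $Q$ be Haar. With probability at least $0.9$, for all $x\in\{\pm1\}^K$ and $y\in[k]$,*
$$\Big\|\sum_ax_aV_a^\dagger Q^\dagger J_yQV_a\Big\|_\sigma^2\le CK+C\Big\|\sum_{a,b}x_ax_b\,\overline{\tau(V_a^\dagger V_b)}\,V_a^\dagger V_b\Big\|_\sigma .$$

*Proof.* Fix $x$ and $y$. The norm on the left is the supremum of $\operatorname{Tr}(Q^\dagger J_yQB)$ over the matrices $B=\pm\sum_ax_aV_a\psi\psi^\dagger V_a^\dagger$, where $\psi$ is a unit vector.

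Let $Y$ be a GUE matrix, normalized so that $\mathbb E|\operatorname{Tr}YB|^2=\|B\|_2^2/N$ and $\mathbb E\,YBY=\tau(B)I$. The function $Q\mapsto\operatorname{Tr}(Q^\dagger J_yQB)$ is centered and $2\|B\|_2$-Lipschitz for every Hermitian $B$. By Lemmas A.1 and A.2, the expected norm is at most $C\,\mathbb E\|X\|_\sigma$, where $X=\sum_ax_aV_a^\dagger YV_a$.

The matrix $\mathbb EX^2$ is the double sum in the statement. The second term in Lemma A.3 is at most $Cn^{3/2}K/\sqrt N\le C\sqrt K$.

The norm is $2K$-Lipschitz in $Q$. A union bound over the $2^Kk$ choices of $(x,y)$ therefore adds at most $CK\sqrt{(K+n)/N}\le C\sqrt K$. ∎

#### A Haagerup-type inequality

Let $\mathcal P_\ell$ be the set of Pauli strings supported on the gates of layer $\ell$. Let $|P|$ count the gates on which $P$ acts nontrivially. Since $\sum_Pw^{-|P|}\le(1+15/w)^w\le e^{15}$, Cauchy–Schwarz gives
$$\Big(\sum_{P\ne I}|\beta_P|\Big)^2\le C\sum_{P\ne I}w^{|P|}|\beta_P|^2\tag{3}$$
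for any numbers $\beta_P$. For a complex array $\xi$ on $\mathcal P_1\times\dots\times\mathcal P_L$, put
$$M(\xi)=\sum\xi(P_1,\dots,P_L)\,(Q_L^\dagger P_LQ_L)\cdots(Q_1^\dagger P_1Q_1).$$

**Lemma A.7.** *There is a universal $C_*$ with the following property. For an integer $1\le p\le N$, define*
$$z(I)=1,\qquad z(P)=1+C_*\frac pN\,w^{|P|}\ \ (P\ne I),\qquad\|\xi\|_z^2=\sum|\xi(P_1,\dots,P_L)|^2\prod_\ell z(P_\ell).$$
*For every fixed $\xi$, we have $\|M(\xi)\|_\sigma^2\le2e^2(N/p)\|\xi\|_z^2$ with probability at least $1-e^{-p}$.*

*Proof.* As in the proof of hypercontractivity (Bonami, 1970), we establish a one-layer inequality and then induct.

For fixed vectors $v_P$, let $F(Q)=\|\sum_PQ^\dagger PQv_P\|$. Orthogonality of the Pauli strings gives $\mathbb EF^2=\sum_P\|v_P\|^2$. The identity term does not depend on $Q$, so $\mathrm{Lip}(F)\le2\sum_{P\ne I}\|v_P\|$.

Put $\mu=\mathbb EF$. Lemma A.1 gives $\mathbb Ee^{\lambda(F-\mu)}\le e^{\lambda^2\varsigma^2/2}$ with $\varsigma^2=C\,\mathrm{Lip}(F)^2/N$. Set $b^2=\mu^2+2p\varsigma^2$, which we may assume is positive. Then $b^2-\mu b\ge(b^2-\mu^2)/2=p\varsigma^2$. Using $t\le e^{t-1}$,
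$$\mathbb E(F/b)^{2p}\le\exp\big(2p(\mu-b)/b+2p^2\varsigma^2/b^2\big)\le1 .$$
Together with (3), this yields $(\mathbb EF^{2p})^{1/p}\le\sum_Pz(P)\|v_P\|^2$.

Fix a unit vector $\psi$ and write $M(\xi)\psi=\sum_PQ_L^\dagger PQ_Lv_P$, where $v_P$ depends only on the earlier layers. The one-layer inequality and Minkowski's inequality give
$$(\mathbb E\|M(\xi)\psi\|^{2p})^{1/p}\le\sum_Pz(P)\,(\mathbb E\|v_P\|^{2p})^{1/p}.$$
By induction on $L$, the left side is at most $\|\xi\|_z^2$.

Now take $\psi$ uniformly random. For any matrix $M$, projection onto a top singular vector gives
$$\mathbb E_\psi\|M\psi\|^{2p}\ge\|M\|_\sigma^{2p}\binom{N+p-1}{p}^{-1}\ge\|M\|_\sigma^{2p}\Big(\frac{p}{2eN}\Big)^p.$$
Markov's inequality completes the proof. ∎

#### Tame tuples

Call $(\theta_1,\dots,\theta_K)$ *$(\Gamma,\eta)$-tame*, for a positive semidefinite $K\times K$ matrix $\Gamma$, if there are unitaries $U_a'$ with $\|U(\theta_a)-U_a'\|_2\le\eta$ and
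$$\Big\|\sum_ax_aU_a'^\dagger J_yU_a'\Big\|_\sigma^2\le x^{\mathsf T}\Gamma x\qquad\text{for all }x\in\{\pm1\}^K,\ y\in[k].\tag{4}$$

Suppose that $K^2\le N$ and $|\tau(U(\theta_a)^\dagger U(\theta_b))|\le1/K$ for all $a\ne b$. This condition does not involve $Q_{L+1}$, and it bounds the double sum in Lemma A.6 by $2K$. Applying (1) to $Q_{L+1}$ alone shows that, with conditional probability at least $1-e^{-u}$,
$$\text{the tuple is }\big(b_1I,\;C\sqrt{u/N}\big)\text{-tame},\tag{5}$$
where $b_1\ge1$ is universal. Set
$$K_1=\lceil100\,b_1/\gamma^2\rceil,\qquad r^2=2\ln(2K_1)\le C\Lambda .$$
The *cell* of $\vartheta$ consists of all $\theta$ with $\mathrm{dist}(\theta,\vartheta)\le r$ and $\varepsilon_j\le1/w$ for every $j$.

**Lemma A.8** (Cells). *There are universal $b_2\ge b_1$ and $c_1\in(0,1/16)$ with the following property. Let $K\ge w\Lambda$ and $K^2\le c_1N$, and fix $\theta_1,\dots,\theta_K$ in the cell of $\vartheta$. There is a deterministic $\Gamma$ with $\operatorname{Tr}\Gamma\le b_2w\Lambda K$ such that, for $u\ge1$, the tuple is $(\Gamma,\,C\sqrt{w\Lambda u/N})$-tame with probability at least $1-e^{-u}$.*

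*Proof.* Use $\vartheta$ as the center. Then $V_a=V(\theta_a)=M(\xi_a)$, where $\xi_a=\bigotimes_\ell\xi_{a\ell}$ and $\xi_{a\ell}$ is the unit vector of Pauli coefficients of $\Delta_\ell(\theta_a)$. The squared nonidentity coefficients of gate $j$ sum to $\varepsilon_j^2$. Since $w\sum_{j\in\ell}\varepsilon_j^2\le1$,
$$\sum_{P\ne I}w^{|P|}|\xi_{a\ell}(P)|^2\le\prod_{j\in\ell}(1+w\varepsilon_j^2)-1\le2w\sum_{j\in\ell}\varepsilon_j^2 .\tag{6}$$
Choose $p=\lceil N/(w\Lambda)\rceil$. Then (6) gives $\|\xi_a\|_z^2\le\exp(4C_*r^2/\Lambda)\le C$.

Apply Lemma A.7 to a $1/2$-net of the $\|\cdot\|_z$-unit sphere of the complex span of the $\xi_a$. The net has at most $25^K$ points, and $p\ge K/c_1$. Hence, with probability at least $0.9$,
$$\Big\|\sum_a\beta_aV_a\Big\|_\sigma^2\le Cw\Lambda\Big\|\sum_a\beta_a\xi_a\Big\|_z^2\qquad\text{for all }\beta\in\mathbb C^K .$$
Equivalently, $\Sigma^\psi\preceq Cw\Lambda\,\Xi$ for every unit vector $\psi$, where $\Sigma^\psi_{ab}=\langle V_a\psi,V_b\psi\rangle$ and $\Xi_{ab}=\langle\xi_a,\xi_b\rangle_z$.

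By Lemma A.5, with probability at least $0.9$, every $\tau(V_a^\dagger V_b)$ is within $1/K$ of $\kappa_{ab}=\kappa(\theta_a,\theta_b)$. On both events, the norm of the double sum in Lemma A.6 is at most
$$K+\sup_\psi x^{\mathsf T}(\bar\kappa\circ\Sigma^\psi)x\le K+Cw\Lambda\,x^{\mathsf T}(\bar\kappa\circ\Xi)x .$$
Here $\circ$ is the entrywise product, and the inequality follows from the Schur product theorem.

Take $\Gamma=C(I+w\Lambda\,\bar\kappa\circ\Xi)$, whose diagonal entries are at most $Cw\Lambda$. By Lemma A.6, the closed set $\mathcal G$ of tuples $Q$ for which (4) holds with $U_a'=U(\theta_a)$ has probability at least $0.7$.

It remains to move $Q$ into $\mathcal G$. Let $U_a'$ be the circuit (2) built from another tuple $Q'$. Telescoping gives
$$\|U(\theta_a)-U_a'\|_2\le\|Q_{L+1}-Q'_{L+1}\|_2+2\sum_\ell\|\Delta_\ell-\tau(\Delta_\ell)I\|_\sigma\,\|Q_\ell-Q_\ell'\|_2 .$$
By (3) and (6), $\sum_\ell\|\Delta_\ell-\tau(\Delta_\ell)I\|_\sigma^2\le Cwr^2$. So the right side is at most $C\sqrt{w\Lambda}$ times the distance from $Q$ to $Q'$. Now apply (1). ∎

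#### Proof of Theorem 2.1

For part (a), it suffices to treat $\gamma$ of the form $2^{-j}$. Let $K_2$ be the smallest power of two that is at least $100\,b_2w\Lambda/\gamma^2$. Note that $K_1\le K_2$.

**Step 1: Discretization.** Each gate has a spectral-norm $t$-net with at most $(C/t)^{32}$ points. Taking $t=\gamma/(4T)$ and counting sign patterns gives $\mathrm{fat}_\gamma\le CT\ln(eT/\gamma)\le C(n+\Lambda)T$, because $T\le N^2$.

This settles the case $K_2^2>c_1N$. Indeed, the last term of $d_\gamma$ is then at least $cnT$. If $\gamma\ge1/N$, then $\Lambda\le Cn$. If $\gamma<1/N$, that term is also at least $\Lambda T$.

We may therefore assume $K_2^2\le c_1N$. Then $\gamma^4N\ge1$, which leaves at most $n+1$ values of $\gamma$, and the hypothesis gives $nT\le c\gamma^4N^2$.

For each gate, take the union of a $1/(2TN)$-net and a coarse $1/w$-net. Let $\Theta$ be the product of these sets. Then $\ln|\Theta|\le CnT$, and rounding to $\Theta$ changes every output by at most $1/N\le\gamma/2$.

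With probability at least $1-N^{-T}$, the following hold for all remaining $\gamma$.

- **(F)** Every $K_1$-tuple in $\Theta$ with pairwise distances greater than $r$ is $(b_1I,\eta_1)$-tame, where $\eta_1^2=CK_1nT/N$.
- **(C)** Every $K_2$-tuple in $\Theta$ lying in the cell of some $\vartheta\in\Theta$ is $(\Gamma,\eta_2)$-tame, where $\operatorname{Tr}\Gamma\le b_2w\Lambda K_2$ and $\eta_2^2=Cw\Lambda K_2nT/N$.

For (F), apply Lemma A.5 with $u=CnT$ to all pairs in $\Theta$. Since $nT\le c\gamma^4N^2$, all overlaps are within $1/(2K_1)$ of $\kappa$. Distance greater than $r$ implies $|\kappa|\le1/(2K_1)$. Now use (5) with $u=CK_1nT$ and a union bound over tuples. For (C), use Lemma A.8 with $u=CK_2nT$ and a union bound over $\Theta^{K_2+1}$.

The rest of the proof is deterministic.

**Step 2: Tame tuples limit margins.** Let $(\rho_i,y_i)_{i=1}^m$ be $\gamma$-shattered. Subtract $\tau(E_{y_i})$ from the threshold $t_i$. For each pattern $s$ there is then $\theta(s)\in\Theta$ with
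$$s_i\big(\operatorname{Tr}(\rho_iU^\dagger J_{y_i}U)-t_i\big)\ge\gamma/2\quad\text{for all }i,\qquad U=U(\theta(s)).\tag{7}$$
Define $A_y(s)=\sum_{i:y_i=y}s_i\rho_i$ and $\omega(s)=\sum_y\|A_y(s)\|_2^2$. For uniform $s$, we have $\mathbb E\omega(s)\le m$. (Since $\sum_y\|E_y\|_2^2\le N$, summing (7) and averaging over $s$ gives the general bound $m=O(N/\gamma^2)$ quoted in Section 3. That argument needs no discretization.)

Because $\sum_yE_y^2\preceq I$, any two unitaries satisfy
$$\sum_y\|U^\dagger J_yU-U'^\dagger J_yU'\|_2^2\le4\sum_y\|E_y(U-U')\|_2^2\le4\|U-U'\|_2^2 .$$
Replacing $U$ by $U'$ therefore changes $\sum_is_i\operatorname{Tr}(\rho_iU^\dagger J_{y_i}U)$ by at most $2\sqrt{\omega(s)}\,\|U-U'\|_2$.

Suppose that patterns $s^1,\dots,s^K$ satisfy
$$\sum_{a,i}s_i^at_i\ge0,\qquad\frac1K\sum_a\omega(s^a)\le2m,\tag{8}$$
and that parameters realizing them as in (7) form a $(\Gamma,\eta)$-tame tuple. Put $x_i=(s_i^a)_{a\le K}$. Average (7) over $a$ and $i$, replace each circuit by $U_a'$, and apply (4) and Cauchy–Schwarz. The result is
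$$\frac\gamma2\le\frac1K\Big(\frac1m\sum_ix_i^{\mathsf T}\Gamma x_i\Big)^{1/2}+\frac{3\eta}{\sqrt m}.\tag{9}$$

**Step 3: Reduction to one cell.** Let $\mathcal S$ be the set of patterns with $\omega(s)\le2m$ and $\sum_is_it_i\ge0$. Markov's inequality and the symmetry $s\mapsto-s$ give $|\mathcal S|\ge2^m/4$.

Suppose that $K_1$ of the parameters $\theta(s)$, $s\in\mathcal S$, have pairwise distances greater than $r$. By (F), inequality (9) holds with first term $\sqrt{b_1/K_1}\le\gamma/10$. Then $m\le C\eta_1^2/\gamma^2\le Cd_\gamma$, as required.

Otherwise, a maximal separated subset has fewer than $K_1$ points. One of these, say $\vartheta$, is within distance $r$ of $\theta(s)$ for at least $2^m/(4K_1)$ patterns.

For each such $\theta(s)$, at most $w^2r^2$ gates have $\varepsilon_j>1/w$, and none do if $w=1$. Replace those gates of $\vartheta$ by coarse net points within $1/w$ of the gates of $\theta(s)$. This gives a center in $\Theta$ whose cell contains $\theta(s)$. At most $(1+T(Cw)^{32})^{w^2r^2}$ centers arise, and only one if $w=1$. Since $w\le T$, a single cell realizes at least $2^me^{-\nu}$ patterns, where
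$$\nu\le C\Lambda+C(w-1)^2\Lambda\ln T .$$

If $m\le8\max\{\nu,K_2\}$, we are done. Otherwise $2^me^{-\nu}>2^me^{-m/8}\ge\sum_{i\le m/4}\binom mi$. By the Sauer–Shelah lemma, this cell realizes every pattern on some set of more than $m/4$ indices. Keep $m'\ge m/8$ of them, with $m'$ a multiple of $K_2$.

**Step 4: Capacity of the cell.** We now apply Step 2 to these $m'$ indices. Repeating the columns of a Hadamard matrix gives orthogonal vectors $\chi^1,\dots,\chi^{K_2}\in\{\pm1\}^{m'}$. Put $s^a=\chi^a\circ s$.

For uniform $s$, each $s^a$ is uniform, so some $s$ satisfies the second condition in (8). Replacing $s$ by $-s$ if necessary gives the first. Orthogonality yields $\frac1{m'}\sum_ix_ix_i^{\mathsf T}=I$.

By (C), the first term in (9) is $\sqrt{\operatorname{Tr}\Gamma}/K_2\le\gamma/10$. Thus $m'\le C\eta_2^2/\gamma^2\le Cd_\gamma$, which proves (a).

**Step 5: Generalization.** The map $\mathcal M(\cdot,y)$ is $2$-Lipschitz in the sup norm. A $\gamma/4$-cover of the outputs on $2mk$ state–label pairs therefore gives a $\gamma/2$-cover of the margins on $2m$ examples. Part (b) follows from Lemma A.4(a,b) and part (a) at scale $\gamma/16$, after decreasing $c$. ∎

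### A.2 Polynomial-Size Scramblers

For Haar scramblers, Corollary 2.1.1 follows directly from Theorem 2.1. For local random circuits we use the theorem of Brandão et al. (2016). It implies that $\mathrm{poly}(n,t,\ln(1/\epsilon))$ random nearest-neighbor gates reproduce, within $\epsilon$, the Haar mean of every monomial of degree $t$ in the entries of a unitary and degree $t$ in their conjugates.

Fix a tuple as in (F) or (C), its deterministic matrix $\Gamma$, and $x,y$. Put
$$X=\sum_ax_aU(\theta_a)^\dagger J_yU(\theta_a),\qquad B=\sqrt{x^{\mathsf T}\Gamma x}+\gamma K/10\ge1 .$$
For Haar scramblers, take $u=\sqrt N$ in Lemma A.5, in (5) and in Lemma A.8. For large $n$ the perturbation is at most $\gamma/20$, so $\|X\|_\sigma\le B$ except with probability $(K^2+1)e^{-\sqrt N}$. We always have $\|X\|_\sigma\le K$. For $q=\lceil CKnT\rceil=\mathrm{poly}(n)$, it follows that $\mathbb E\operatorname{Tr}X^{2q}\le2NB^{2q}$.

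The polynomial $\operatorname{Tr}X^{2q}$ is homogeneous of degree $(2q,2q)$ in each $W_\ell$, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}(n)}$. Independent random circuits of polynomial size therefore give $\mathbb E\operatorname{Tr}X^{2q}\le3NB^{2q}$. Hence $\Pr[\|X\|_\sigma>2B]\le3N4^{-q}$.

By a union bound, $\|X\|_\sigma\le2B$ for all centers, tuples, $x$ and $y$, with probability at least $1-N^{-T}$. In Steps 3 and 4, the right side of (9) is then replaced by at most $2(\gamma/10+\gamma/10)<\gamma/2$, which is impossible. Thus $m\le8\max\{\nu,K_2\}$. Running this argument at scale $\gamma/16$ and applying Step 5 proves the corollary. ∎

### A.3 Lower Bounds and the Mean Margin

We use (2) with the identity gates as the center. Write $O=Q_{L+1}^\dagger Z_1Q_{L+1}$ and $O_\theta=V(\theta)^\dagger OV(\theta)$. We need two standard Haar averages. For a unitary $A$,
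$$\mathbb E\big[(Q^\dagger AQ)^\dagger B(Q^\dagger AQ)\big]=\lambda_AB+(1-\lambda_A)\tau(B)I,\qquad\lambda_A=\frac{N^2|\tau(A)|^2-1}{N^2-1}.\tag{10}$$
For a traceless Hermitian $B$,
$$\mathbb E\big(\operatorname{Tr}Q^\dagger Z_1QB\big)^2=\frac{N\|B\|_2^2}{N^2-1}.\tag{11}$$

#### Proof of Theorem 3.1(a)

Let $w'$ be the largest power of two not exceeding $w$. Fix $L'\le L$ with $m=w'L'\le c\sqrt N$, and put $\beta=1/(2\sqrt{L'})$. In each of the first $L'$ layers, choose $w'$ qubits belonging to distinct gates.

For a row $\chi$ of the $w'\times w'$ Hadamard matrix, let $|\chi\rangle$ be a basis state whose $Z$-eigenvalues on these qubits are the entries of $\chi$. Define $m$ unit vectors by
$$\psi_{\ell\chi}=\tfrac1{\sqrt2}(I+iO)\,\phi_{\ell\chi},\qquad\phi_{\ell\chi}=Q_\ell^\dagger|\chi\rangle .$$
Given labels $s_{\ell\chi}$, choose the angle vectors and layers
$$\theta_\ell=\frac\beta{w'}\sum_\chi s_{\ell\chi}\chi,\qquad\Delta_\ell=\exp\Big(i\sum_j\theta_{\ell j}Z_j\Big),$$
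and leave all other layers at the identity. Then $\|\theta_\ell\|=\beta$ and $\Delta_\ell|\chi\rangle=e^{i\beta s_{\ell\chi}}|\chi\rangle$. Moreover, $\tau(\Delta_\ell)\ge1-\beta^2/2$ and $\lambda_{\Delta_\ell}\ge1-\frac43\beta^2$.

Consider $f=\langle\psi_{\ell\chi}|O_\theta|\psi_{\ell\chi}\rangle$. By (10), averaging over all $Q_l$ with $l\ne\ell,L+1$ replaces $O_\theta$ by $\big(\prod_{l\ne\ell}\lambda_{\Delta_l}\big)X$. Here $X=\tilde\Delta^\dagger O\tilde\Delta$ and $\tilde\Delta=Q_\ell^\dagger\Delta_\ell Q_\ell$. Dropping subscripts,
$$\langle\psi|X|\psi\rangle=\tfrac12\langle\phi|X+OXO|\phi\rangle+\operatorname{Re}\big(ie^{-i\beta s}\langle\phi|O\tilde\Delta O|\phi\rangle\big).$$
The first term is odd in $O$, so it has mean zero. Evaluating the second by (10) gives
$$s\,\mathbb Ef=\frac{N^2}{N^2-1}\,\tau(\Delta_\ell)\sin\beta\prod_{l\ne\ell}\lambda_{\Delta_l}\ge\frac23\sin\beta\ge\frac1{4\sqrt{L'}} .$$

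Since $\sum_l\|\Delta_l-I\|_\sigma^2\le L'w'\beta^2=w'/4$, the function $f$ is $C\sqrt{w'}$-Lipschitz in $Q$. Apply Lemma A.1 and a union bound over states and labelings. Except with probability $2m2^me^{-c'N/m}\le e^{-c''\sqrt N}$, all margins $sf$ are at least $1/(8\sqrt{L'})$.

Take a further union bound over $L'$. Given $\gamma$, choose the largest admissible $L'\le(16\gamma)^{-2}$. As $h(\psi)_{+1}=(1+f)/2$, the $m$ states are $\gamma$-shattered with thresholds $1/2$. ∎

#### Steering the observable

**Lemma A.9.** *Let $X$ be a fixed Hermitian matrix with $q\ge1$ eigenvalues equal to $1$, $q$ equal to $-1$, and the rest zero. One can choose $\theta$ as a function of the scramblers so that $\mathbb EO_\theta=aX$, with $a\ge c\min\{1,\sqrt{L/(qN)}\}$.*

*Proof.* Let $L'=\min\{L,\lfloor c_2qN\rfloor\}$ for a small constant $c_2$, and let $\beta=1/(2\sqrt{L'})$. In each of the first $L'$ layers use a single $Z$ rotation, and set all other gates to the identity. In (2), this rotation appears as $R_\ell=e^{-i\theta_\ell H_\ell}$ with $H_\ell=Q_\ell^\dagger ZQ_\ell$.

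Starting from $X_0=X$, define
$$\zeta_\ell=\operatorname{Tr}\big(iH_\ell[O,X_{\ell-1}]\big),\qquad\theta_\ell=\beta\operatorname{sgn}\zeta_\ell,\qquad X_\ell=R_\ell X_{\ell-1}R_\ell^\dagger,$$
with $\operatorname{sgn}0=1$. Let $F_\ell=\mathbb E\operatorname{Tr}(OX_\ell)$, so that $F_0=0$. Expanding $R_\ell$ and using (10),
$$F_\ell=\Big(\cos^2\beta-\frac{\sin^2\beta}{N^2-1}\Big)F_{\ell-1}+\sin\beta\cos\beta\;\mathbb E|\zeta_\ell| .\tag{12}$$

Condition on $O$ and the earlier layers. The second moment of $\zeta_\ell$ is given by (11), and Lemma A.1 bounds its fourth moment by $C\|[O,X_{\ell-1}]\|_2^4/N^2$. Hölder's inequality gives
$$\mathbb E|\zeta_\ell|\ge c\,\mathbb E\|[O,X_{\ell-1}]\|_2/\sqrt N .$$

To bound the commutator, fix the $H_l$ and any sequence of angles $\pm\beta$. The resulting norm $\|[O,X_{\ell-1}]\|_2$ is a $4$-Lipschitz function of $Q_{L+1}$, and its second moment is at least $4q$ by (10). By Lemma A.1, the expected minimum over the at most $2^{L'}$ sequences is at least $2\sqrt q-C\sqrt{L'/N}\ge\sqrt q$. Hence $\mathbb E|\zeta_\ell|\ge c\sqrt{q/N}$.

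The first factor in (12) is at least $1-1/(3L')$. Iterating gives $F_{L'}\ge c\sqrt{qL'/N}$.

Finally, let $\Phi(X)=\mathbb EO_\theta$ under this rule. Unitary invariance gives $\Phi(WXW^\dagger)=W\Phi(X)W^\dagger$, so $\Phi(X)$ is a scalar on each eigenspace of $X$. Replacing $(O,X)$ by $(-O,-X)$ preserves all angles and the law of $O$, so $\Phi(-X)=-\Phi(X)$. Taking $W$ to exchange the eigenspaces for $\pm1$ shows that $\Phi(X)=aX$. Then $a=F_{L'}/(2q)$, which gives the claim. ∎

#### Proof of Theorem 3.1(b)

Let $m=\min\{\lfloor L/N\rfloor,N/2\}$. For $s\in\{\pm1\}^m$, apply Lemma A.9 to
$$X=\sum_{i\le m}s_i\big(|i\rangle\langle i|-|m+i\rangle\langle m+i|\big).$$
This gives $\mathbb E\max_\theta\sum_is_i\langle i|O_\theta|i\rangle\ge cm$. Averaging over $s$, the Rademacher complexity $\mathfrak R$ of the outputs $h_\theta(\cdot)_{+1}$ on $|1\rangle,\dots,|m\rangle$ satisfies $\mathbb E\mathfrak R\ge c$.

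Lemma A.4(c) and the maximal inequality for a finite class give $\mathfrak R\le t+C\sqrt{\mathrm{fat}_{ct}(\mathcal H)\ln(2/t)/m}$. Choose $t$ to be a small constant and apply Jensen's inequality. ∎

#### Proof of Theorem 4.1

*Upper bound.* If $T\ge N^2$, then $D_{T/N}(\Omega)=\|\Omega\|_1$ and the claim is immediate. Otherwise, write $\Omega=A+B$. We have $\operatorname{Tr}(O_\theta A)\le\|A\|_1$.

Rounding $\theta$ to $\Theta$ changes $\operatorname{Tr}(O_\theta B)$ by at most $\|B\|_1/N\le\|B\|_2/\sqrt N$. For fixed $\theta$, this trace is a centered $2\|B\|_2$-Lipschitz function of $Q_{L+1}$. By Lemma A.1, its expected maximum over $\Theta$ is at most $C\|B\|_2\sqrt{nT/N}$. Minimizing over $A$ and $B$ gives the upper bound.

*Lower bound.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Omega$, and let $\sigma_1\ge\dots\ge\sigma_N$ be their absolute values in decreasing order. For $q\le N/2$,
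$$\sum_{i\le q}\lambda_i\ge\frac12\sum_{i\le q}\max\{\lambda_i,0\}.$$
This is clear if $\lambda_q\ge0$. Otherwise, the first $q$ eigenvalues contain all the positive mass and at most half the negative mass, and these masses are equal because $\operatorname{Tr}\Omega=0$. The same inequality applies to $-\Omega$.

Let $X$ equal $1$ on the top $q$ eigenvectors of $\Omega$, $-1$ on the bottom $q$, and zero elsewhere. Then $\operatorname{Tr}X\Omega\ge\frac12\sum_{i\le q}\sigma_i$. With $\alpha=L/N$, Lemma A.9 gives
$$\mathbb E\max_\theta\mu_{\rm mean}\ge c\mu_*,\qquad\mu_*=\max_{q\le N}\ \min\{1,\sqrt{\alpha/q}\}\sum_{i\le q}\sigma_i .$$
Including the values $q>N/2$ costs at most a factor of two.

Let $A$ be the spectral part of $\Omega$ corresponding to the $\sigma_i$ with $i\le\alpha$, and let $B=\Omega-A$. Then $\|A\|_1\le\mu_*$. For $i>\alpha$ we have $\sigma_i\le\mu_*/\sqrt{\alpha i}$, so $\sqrt\alpha\,\|B\|_2\le\mu_*\sqrt{1+\ln N}$. Therefore $D_\alpha(\Omega)\le C\sqrt n\,\mu_*$. ∎
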